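\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{AdaFish revisited: Sharp complexity bounds\\ in the damping and the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaFish trains an $r\times n$ adapter by preconditioning the momentum with the inverse of an $r\times r$ empirical Fisher matrix, damped by a constant $\delta$. No square root is taken, so the recent theory of Adam and Shampoo does not apply. The existing analysis assumes bounded stochastic gradients and leads to the complexity $\kappa^{5/2}\sigma^2L\Delta\epsilon^{-4}$, where $\kappa$ is the ratio of the scale of the damped Fisher matrix to $\delta$. In this work, we reduce the leading term to $\kappa^{3/2}\min\{\sigma^2,r\delta\}L\Delta\epsilon^{-4}$, up to a logarithm that does not depend on $\epsilon$. The algorithm is unchanged, and only smoothness and bounded variance are needed. For a fixed rank, the growth of this term in the damping drops from $\delta^{-5/2}$ to $\delta^{-1/2}\log(1/\delta)$. We also prove a lower bound for every constant step size and every choice of the averaging parameters. It matches the leading term up to the logarithm, and up to an absolute constant when $r\delta\geq\sigma^2$. Finally, a momentum parameter close to one is necessary: if it is kept fixed, the exponent of $\kappa$ is at least $2$.
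\end{abstract}

\section{Introduction}
Low-rank adaptation \citep{lora} fine-tunes a pretrained model through matrices with only a few rows. For such a matrix, the second moment of the gradient across rows is small enough to be inverted at every iteration. The AdaFish method of \citet{adafish} interprets this moment as a Fisher information matrix and uses its damped inverse in place of the diagonal scaling of AdamW \citep{adamw}. Removing the square root from adaptive methods has also been advocated by \citet{lin24}. The price is a badly conditioned preconditioner: the experiments of \citet{adafish} use the damping $10^{-15}$. A bound of order $\epsilon^{-4}$, which is optimal in $\epsilon$ \citep{arjevani}, therefore says little until its dependence on the damping is known.

Two lines of work bear on this question. The first uses only a bound $\kappa$ on the ratio of the extreme eigenvalues of the preconditioners. The momentum-tracking argument of \citet{guo} loses a factor $\kappa^{5/2}$ relative to SGD, and the analyses of AdamW in \citep{zhou} and of AdaFish in \citep{adafish} are of this type. \citet{fang} lose a factor $\sqrt\kappa$ in the gradient norm, that is, $\kappa^2$ in the complexity, for a method whose steps are additionally normalized. The second line exploits the square root, and gives the optimal order for Adam \citep{wang} and for Shampoo-type methods \citep{xie,li}. \citet{li} also treat preconditioners of total exponent $1-\omega/2$ with $\omega\in(0,2]$. Their bound degenerates as $\omega\to0$, and AdaFish is the excluded endpoint $\omega=0$. Our aim is to determine the complexity at this endpoint.

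\subsection{Contributions}
Our results are listed below and compared with earlier ones in Table~\ref{tab}.
\begin{enumerate}
\item We prove an upper bound with the factor $\kappa^{3/2}$, in which the variance $\sigma^2$ is capped at $r\delta$ times a logarithm (Theorem~\ref{thm:upper}). Thus the low rank of the adapter improves the complexity, and not only the cost per iteration. With bounded gradients, the guarantee is in the mean-square criterion of \citet{adafish}. With bounded variance alone, it holds in probability.
\item We prove a lower bound for every $r\geq2$ and every constant tuning of AdaFish (Theorem~\ref{thm:lower}). It shows that both the exponent $3/2$ and the factor $\min\{\sigma^2,r\delta\}$ are sharp.
\item We show that every fixed $\beta_1<1$ incurs a factor of at least $\kappa^2$. Hence letting $\beta_1\to1$ improves the worst-case complexity of AdaFish. No such gain is possible for unpreconditioned SGD, which is already optimal without momentum.
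\end{enumerate}

\subsection{Notations}
We write $\ip{X}{Y}=\tr(X^\top Y)$, with norm $\|X\|$, and $\|X\|_{\rm op}$ for the spectral norm. For $A\succeq0$, let $\|X\|_A^2=\ip{X}{AX}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The expectation given $g_1,\dots,g_{t-1}$ is $\E_t$, and $\E[X;\Omega]=\E[X1_\Omega]$. We abbreviate $\nabla_t=\nabla f(\theta_t)$ and $\xi_t=g_t-\nabla_t$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

\begin{table}[h]
\centering\small
\caption{Coefficient of $L\Delta\epsilon^{-4}$ in the complexity, with one oracle call per iteration. Here $\kappa=1+D_g^2/\delta$ if stochastic gradients are bounded by $D_g$, and $\kappa\asymp1+\sigma^2/\delta$ for small $\epsilon$ otherwise. The logarithm $\Lambda$ is defined in Section~\ref{sec:conv}. See Section~\ref{sec:old} for the first row.}
\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
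\hline
Result & Coefficient & Bounded gradients\\ \hline
AdaFish, as derived in \citep{adafish} & $\kappa^{5/2}\sigma^2$ & needed\\ \hline
Normalized steps \citep{fang} & $\kappa^{2}\sigma^2$ & used to bound $\kappa$\\ \hline
\textbf{Upper bound (Theorem~\ref{thm:upper})} & $\kappa^{3/2}\min\{\sigma^2,r\delta\Lambda\}$ & not needed\\ \hline
\textbf{Lower bound (Theorem~\ref{thm:lower})} & $\kappa^{3/2}\min\{\sigma^2,r\delta\}$ & hold with $D_g=\sigma$\\ \hline
\textbf{Lower bound, fixed $\beta_1$} & $\kappa^{2}\min\{\sigma^2,r\delta\}$ & hold with $D_g=\sigma$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
This section recalls the algorithm and its known guarantee.

\subsection{AdaFish}
We minimize $f:\R^{r\times n}\to\R$, given one stochastic gradient $g_t$ at each iterate $\theta_t$. For $\beta_1,\beta_2\in[0,1)$, put
\[
a=1-\beta_1,\quad \alpha=1-\beta_2,\quad n_t=\sum_{k=0}^{t-1}\beta_1^k,\quad N_t=\sum_{k=0}^{t-1}\beta_2^k,\quad a_t=\frac1{n_t},\quad \alpha_t=\frac1{N_t}.
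\]
Let $m_t$ and $h_t$ denote the \emph{bias-corrected} moving averages, with $m_0=0$ and $h_0=0$. For $t\geq1$, AdaFish with step size $\eta$ and weight decay $\lambda$ reads
\begin{equation}\label{eq:alg}
\begin{aligned}
m_t&=(1-a_t)m_{t-1}+a_tg_t, & h_t&=(1-\alpha_t)h_{t-1}+\alpha_tg_tg_t^\top,\\
v_t&=h_t+\delta I, & \theta_{t+1}&=(1-\eta\lambda)\theta_t-\eta v_t^{-1}m_t .
\end{aligned}
\end{equation}
The original method uses $\gamma h_t+\delta I$. It reduces to \eqref{eq:alg} on replacing $(\eta,\delta,\lambda)$ by $(\eta/\gamma,\delta/\gamma,\gamma\lambda)$. We will often use
\begin{equation}\label{eq:weights}
n_t=1+\beta_1n_{t-1},\qquad an_t=1-\beta_1^t,\qquad a\leq a_t\leq a+1/t,
\end{equation}
and the analogous facts for $N_t$ and $\alpha_t$. The last inequality follows from $\beta_1^t\leq1/(1+at)$.

\subsection{The existing complexity bound}\label{sec:old}
Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\sigma^2$ the variance. Suppose that $\|g_t\|\leq D_g$, and let $\kappa=1+D_g^2/\delta$. The stationarity criterion of \citet{adafish} is
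\begin{equation}\label{eq:crit}
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)+\lambda v_t\theta_t\|^2\leq\epsilon^2 .
\end{equation}
For batch size one, their appendix arrives at
$T\asymp(\kappa^{5/2}\sigma^2L\Delta+\kappa^2\sigma^4)\epsilon^{-4}$.
Their theorem displays $(D_g^2/\delta)^{5/4}$ and $D_g^2/\delta$ in place of the two powers of $\kappa$. The difference comes from a final substitution that replaces $\kappa$ by its square root, which is appropriate for AdamW but not for \eqref{eq:alg}. For a fixed rank and small $\delta$, our bound improves on the displayed version as well. Remarks~\ref{rem:old} and~\ref{rem:decay} return to this comparison.

\section{An energy function for AdaFish}
The tracking argument charges the error $m_t-\nabla_t$ to the decrease of $f$, in the norm of $v_t^{-1}$. This forces $L\eta\lesssim a\delta$ at best. We instead bound $m_t$ by an energy inequality that only requires $L\eta\lesssim\delta$. The tracking error is then needed only in the Euclidean norm, which allows $L\eta\lesssim a\delta\sqrt\kappa$.

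Adding a kinetic term to $f$ is classical for the heavy-ball method \citep{zavriev}. It was used for diagonal adaptive methods by \citet{barakat}, and for stochastic momentum methods by \citet{mai}. Here it must accommodate a matrix preconditioner that is correlated with the current noise, as well as the bias correction.

\subsection{Kinetic energy}
Define the search direction and its squared length in the metric $v_t$ by
\[
d_t=v_t^{-1}m_t,\qquad \cE_t=\ip{m_t}{d_t}\geq\delta\|d_t\|^2 .
\]
Their counterparts before $g_t$ is drawn are built from
\[
A_t=(1-\alpha_t)h_{t-1}+\delta I,\qquad \tilde m_t=(1-a_t)m_{t-1},\qquad \tilde d_t=A_t^{-1}\tilde m_t .
\]
Our energy is $f(\theta_{t+1})+\eta W_t/2$, where
\[
W_t=\beta_1\big(n_t\cE_t-\tfrac\delta2\|d_t\|^2\big)\geq0,\qquad W_0=0,\qquad d_0=0.
\]

\begin{lemma}\label{lem:kin}
If $\beta_2\geq\beta_1$, then $\|\tilde d_t\|\leq\|d_{t-1}\|$ and
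\[
\frac{n_t}2\big(\cE_t-\ip{\tilde m_t}{\tilde d_t}\big)\geq\frac{W_t-W_{t-1}}2+\frac{1-\beta_1^t}4\cE_t+\frac\delta4\|d_t\|^2 .
\]
\end{lemma}
\begin{proof}
Let $t\geq2$. The matrices $A_t$ and $v_{t-1}$ commute, and $A_t\succeq(1-a_t)v_{t-1}+a_t\delta I$ because $\alpha_t\leq a_t$. For scalars $v\geq\delta$,
\[
\frac{1-a_t}{(1-a_t)v+a_t\delta}=\frac1v\Big(1-\frac{a_t\delta}{(1-a_t)v+a_t\delta}\Big)\leq\frac1v-\frac{a_t\delta}{v^2}.
\]
In a common eigenbasis this gives $\|\tilde d_t\|\leq\|d_{t-1}\|$ and
\[
n_t\ip{\tilde m_t}{\tilde d_t}\leq(n_t-1)\big(\cE_{t-1}-a_t\delta\|d_{t-1}\|^2\big)\leq W_{t-1},
\]
where we used $(n_t-1)a_t=1-a_t\geq\beta_1/2$. For $t=1$, both conclusions hold because $\tilde m_1=0$. Finally,
\[
n_t\cE_t-W_t=(1-\beta_1^t)\cE_t+\frac{\beta_1\delta}2\|d_t\|^2\geq\frac{1-\beta_1^t}2\cE_t+\frac\delta2\|d_t\|^2 .\qedhere
\]
\end{proof}

\subsection{Connection with the rank}
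The rank enters through $\ell_t=\log\det v_t-\log\det A_t$. The next lemma adapts the log-determinant potential of \citet{hazan} to bias-corrected averages. A scalar version for moving averages appears in \citep{defossez}.

\begin{lemma}\label{lem:logdet}
We have $\ell_t\geq\alpha_t\|g_t\|^2_{v_t^{-1}}$ and $\ell_t\geq\log(1+\alpha_t\|g_t\|_{A_t^{-1}}^2)$. If $\E\|g_t\|^2\leq\Gamma^2$ for all $t$, and $c_1\geq\dots\geq c_T\geq0$ are deterministic, then
\[
\sum_{t=1}^Tc_tN_t\E\ell_t\leq r\log\Big(1+\frac{\Gamma^2}{r\delta}\Big)\sum_{t=1}^Tc_t .
\]
\end{lemma}
\begin{proof}
Let $x_i\geq0$ be the eigenvalues of $\alpha_tA_t^{-1/2}g_tg_t^\top A_t^{-1/2}$. The first two claims say that $\sum_i\log(1+x_i)$ is at least $\sum_ix_i/(1+x_i)$ and at least $\log(1+\sum_ix_i)$.

Put $\Phi_t=\log\det(v_t/\delta)$ and $\Phi_0=0$. By concavity, $\log\det(A_t/\delta)\geq(1-\alpha_t)\Phi_{t-1}$. Hence $N_t\ell_t\leq N_t\Phi_t-\beta_2N_{t-1}\Phi_{t-1}$, and
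\[
\sum_{s\leq t}N_s\ell_s\leq N_t\Phi_t+\alpha\sum_{s<t}N_s\Phi_s .
\]
The coefficients on the right sum to $t$, and Jensen's inequality gives $\E\Phi_s\leq r\log(1+\Gamma^2/(r\delta))$. Summation by parts completes the proof.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
We work under the standard conditions for nonconvex SGD.

\begin{assumption}\label{assum}
The objective and the stochastic gradients satisfy the following.
\begin{enumerate}
\item $f$ is $L$-smooth and $f(\theta_1)-f^*\leq\Delta$, where $f^*=\inf f$.
\item $\E_tg_t=\nabla f(\theta_t)$ and $\E_t\|g_t-\nabla f(\theta_t)\|^2\leq\sigma^2$.
\end{enumerate}
\end{assumption}

We treat two settings together, each with a gradient scale $G$ and a Fisher scale $K$.
\begin{itemize}
\item[(i)] Only Assumption~\ref{assum} holds. Set $G=\sqrt{200L\Delta}$ and $K=\delta+\sigma^2+\epsilon G\log(e^2G/\epsilon)$.
\item[(ii)] In addition $\|g_t\|\leq D_g$ almost surely, so that we may take $\sigma\leq D_g$. Set $G=D_g$ and $K=\delta+D_g^2$.
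\end{itemize}
In both settings, define
\[
\kappa=\frac K\delta,\qquad \Lambda=\log\Big(1+\frac{\sigma^2+G^2}{r\delta}\Big),\qquad \nu=\min\Big\{\frac{\sigma^2}\delta,\,r\Lambda\Big\},\qquad \chi=1+\frac{60(\sigma^2+G^2)}\delta .
\]
We have not tried to optimize the absolute constants below.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{assum} holds. Let $\delta>0$, $0<\epsilon\leq\min\{G,\sqrt{L\Delta}\}$, $c=10^{-4}$ and $\rho=c\epsilon^2/K$. Let $T$ be a positive integer with
\begin{equation}\label{eq:T}
T\geq c^{-3}\left[\frac{\kappa^{3/2}\min\{\sigma^2,r\delta\Lambda\}\,L\Delta}{\epsilon^4}+\frac{\kappa\big(L\Delta+\nu\chi\delta\log(eT)\big)}{\epsilon^2}\right].
\end{equation}
Run \eqref{eq:alg} with
\begin{gather*}
\eta=\frac\Delta{\rho T},\qquad 1-\beta_1=\min\Big\{1,\frac\rho\nu\Big\},\qquad 0<1-\beta_2\leq\frac{1-\beta_1}\chi,\\
0\leq\lambda\leq\frac{\rho}{4\sqrt{G^2+\delta}\,\big(\|\theta_1\|+\Delta/\sqrt{\rho\delta}\big)},
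\end{gather*}
where $\beta_1=0$ if $\nu=0$. In setting {\rm(i)},
\[
\frac1T\sum_{t=1}^T\Prob\big(\|\nabla f(\theta_t)\|>\epsilon\big)\leq\frac14 .
\]
In setting {\rm(ii)},
\[
\frac1T\sum_{t=1}^T\E\Big[\|\nabla f(\theta_t)\|^2+\|\nabla f(\theta_t)+\lambda v_t\theta_t\|^2\Big]\leq\epsilon^2 .
\]
\end{theorem}

Each iteration uses one stochastic gradient, so \eqref{eq:T} is also the oracle complexity. It does not depend on $n$, and its second term is of lower order as $\epsilon\to0$. The next theorem shows that no other constant tuning is substantially better. Put
\[
\kappa_0=1+\sigma^2/\delta,\qquad \sigma_r^2=\min\{\sigma^2,r\delta\}.
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $r\geq2$, $L,\Delta,\sigma,\delta>0$ and $0<\epsilon\leq c_0\min\{\sigma,L\Delta/\sigma\}$. Let $\eta>0$, $\beta_1,\beta_2\in[0,1)$ and $\lambda\in[0,1/\eta)$ be arbitrary, and let
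\begin{equation}\label{eq:Tlow}
T\leq c_0\left[\frac{\kappa_0^{3/2}\sigma_r^2L\Delta}{\epsilon^4}+\frac{\kappa_0L\Delta}{\epsilon^2}+\frac{\kappa_0\sigma^2}{\epsilon^2}\right].
\end{equation}
Then there exist $n$, $\theta_1$, $f:\R^{r\times n}\to\R$ and a stochastic gradient oracle satisfying Assumption~\ref{assum} such that the iterates of \eqref{eq:alg} obey
\[
\Prob\Big(\min_{t\leq T}\|\nabla f(\theta_t)\|>\epsilon\Big)\geq\frac78 .
\]
If $1-\beta_1\geq\epsilon^2/(c_0\kappa_0\sigma_r^2)$, the same holds with $\kappa_0^{2}$ in place of $\kappa_0^{3/2}$. In either case, if the last term of \eqref{eq:Tlow} is deleted, the instance can be chosen so that the probability is one and $\|g_t\|\leq\sigma$ almost surely for $t\leq T$.
\end{theorem}

To compare the theorems, consider setting (i) with $\epsilon$ small enough that $\kappa\leq2\kappa_0$. The $\epsilon^{-4}$ terms then agree up to an absolute constant if $r\delta\geq\sigma^2$, and up to a factor $\mathcal O(\Lambda)$ otherwise. The $\epsilon^{-2}$ terms agree up to a factor $\mathcal O((1+\nu)\log(eT))$. In particular, in the low-rank regime $r\delta\leq\sigma^2$ with $r\geq2$, the complexity of optimally tuned AdaFish as $\epsilon\to0$ is
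\[
\frac{r\,\sigma^3L\Delta}{\sqrt\delta\,\epsilon^4}
\]
up to a factor $\mathcal O(\Lambda)$. For any fixed $\beta_1$, it is at least of order $r\sigma^4L\Delta/(\delta\epsilon^4)$.

\begin{remark}\label{rem:old}
Take $\lambda=0$, $D_g=\sigma$ and $r\delta\geq\sigma^2$ in Theorem~\ref{thm:lower}. It follows that the exponent $5/4$ displayed in \citep{adafish} cannot hold in setting (ii) with a constant independent of $r$. That paper also assumes that the individual sample losses are smooth and bounded below. Its argument only needs these properties for their mean, and we do not claim them for our hard oracles.
\end{remark}

\begin{remark}\label{rem:decay}
Like \citet{li}, we restrict the weight decay, whereas \citet{adafish} state no restriction on $\lambda$ or on $\beta_2\in(0,1)$. Some restriction is necessary for \eqref{eq:crit}. Let $r=n=1$, $\theta_1=0$ and $0<\eta\lambda\leq1$. Take the sample loss $\zeta\varphi(\theta)$, where $\zeta$ is uniform on $\{0,2\}$ and $\varphi$ is smooth, bounded, $1$-Lipschitz, and equal to the identity on $[-2/(\lambda\delta),2/(\lambda\delta)]$. Since $|d_t|\leq2/\delta$, the iterates stay in this interval. Given the past, $v_t$ takes two equally likely values $v,v'\in[\delta,\delta+4]$ with $|v-v'|\geq4(1-\beta_2)$. Minimizing over $\theta_t$ gives
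\[
\E_t|f'(\theta_t)+\lambda v_t\theta_t|^2\geq\frac{(v-v')^2}{2(v^2+v'^2)}\geq\frac{4(1-\beta_2)^2}{(\delta+4)^2}.
\]
So \eqref{eq:crit} fails for small $\epsilon$ whenever $\lambda>0$ and $\beta_2$ are fixed.
\end{remark}

\section{Conclusion}
We have determined, up to one logarithm, how the leading term in the complexity of AdaFish depends on the damping and the rank. The exponent of $\kappa$ is $3/2$, and attaining it requires $\beta_1\to1$. The results concern constant hyperparameters, and the upper bound chooses them from the problem constants. As in the original analysis, we assume global smoothness, which a factorized objective need not have. Removing this assumption, closing the remaining gaps between the two theorems, and allowing step-size schedules in the lower bound are left open.

\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2023)]{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
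\bibitem[Azagra et~al.(2018)]{azagra} D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{Journal of Functional Analysis}, 2018.
\bibitem[Barakat and Bianchi(2019)]{barakat} A. Barakat and P. Bianchi. Convergence analysis of a momentum algorithm with adaptive step size for non convex optimization. arXiv:1911.07596, 2019.
\bibitem[D\'efossez et~al.(2022)]{defossez} A. D\'efossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. \emph{TMLR}, 2022.
\bibitem[Drori and Shamir(2020)]{drori} Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem[Fang et~al.(2026)]{fang} Y. Fang, J. Demmel, and J. Lavaei. Why is normalization preferred? A worst-case complexity theory for stochastically preconditioned SGD under heavy-tailed noise. arXiv:2602.13413, 2026.
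\bibitem[Guo et~al.(2021)]{guo} Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.
\bibitem[Hazan et~al.(2007)]{hazan} E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem[Hu et~al.(2021)]{lora} E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
\bibitem[Hu and Li(2024)]{adafish} J. Hu and Q. Li. AdaFish: Fast low-rank parameter-efficient fine-tuning by using second-order information. arXiv:2403.13128, 2024.
\bibitem[Li et~al.(2026)]{li} H. Li, Y. Dong, and Z. Lin. Convergence rate analysis of the AdamW-style Shampoo: Unifying one-sided and two-sided preconditioning. arXiv:2601.07326, 2026.
\bibitem[Lin et~al.(2024)]{lin24} W. Lin, F. Dangel, R. Eschenhagen, J. Bae, R. Turner, and A. Makhzani. Can we remove the square-root in adaptive gradient methods? A second-order perspective. \emph{ICML}, 2024.
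\bibitem[Loshchilov and Hutter(2019)]{adamw} I. Loshchilov and F. Hutter. Decoupled weight decay regularization. \emph{ICLR}, 2019.
\bibitem[Mai and Johansson(2020)]{mai} V. Mai and M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. \emph{ICML}, 2020.
\bibitem[Taylor et~al.(2017)]{taylor} A. Taylor, J. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM Journal on Optimization}, 2017.
\bibitem[Wang et~al.(2023)]{wang} B. Wang, J. Fu, H. Zhang, N. Zheng, and W. Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. arXiv:2310.17998, 2023.
\bibitem[Xie et~al.(2025)]{xie} S. Xie et al. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.
\bibitem[Zavriev and Kostyuk(1993)]{zavriev} S. Zavriev and F. Kostyuk. Heavy-ball method in nonconvex optimization problems. \emph{Computational Mathematics and Modeling}, 1993.
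\bibitem[Zhou et~al.(2024)]{zhou} P. Zhou, X. Xie, Z. Lin, and S. Yan. Towards understanding convergence and generalization of AdamW. \emph{IEEE TPAMI}, 2024.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:upper}}
We first bound the energy that the noise injects in one step, namely
\[
X_t=\frac{n_t}2\big(\cE_t-\ip{\tilde m_t}{\tilde d_t}\big)-\ip{\nabla_t}{d_t}.
\]

\begin{lemma}\label{lem:noise}
On the event $\|\nabla_t\|\leq G$, we have both
\begin{align}
\E_tX_t&\leq a_t\sigma^2/(2\delta),\label{eq:n1}\\
\E_tX_t&\leq\big(a_t+(\chi-1)\alpha_t\big)N_t\E_t\ell_t+\frac\delta{32}\big(\|\tilde d_t\|^2+\E_t\|d_t\|^2\big).\label{eq:n2}
\end{align}
\end{lemma}
\begin{proof}
We drop the index $t$ on matrices. Put $\Gamma^2=\sigma^2+G^2$ and
\[
B=A^{-1}-v^{-1}\succeq0,\qquad Q=\frac{a_t}2\|g\|^2_{v^{-1}}+\frac{n_t}2\|\tilde m\|_B^2\geq0 .
\]
Expanding the left side of $\|m-a_tg\|_{v^{-1}}^2=\ip{\tilde m}{\tilde d}-\|\tilde m\|_B^2$ gives $X_t=\ip{\xi}{d}-Q$. Since $\tilde d$ is determined by the past,
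\[
\E_tX_t=\E_tY,\qquad Y=\ip{\xi}{d-\tilde d}-Q .
\]
Now $d-\tilde d=a_tv^{-1}g-B\tilde m$. Applying Young's inequality to each of the two terms shows that
\begin{equation}\label{eq:young}
\ip{Z}{d-\tilde d}-Q\leq\frac{a_t}2\big(\|Z\|_{v^{-1}}^2+\|Z\|_B^2\big)=\frac{a_t}2\|Z\|_{A^{-1}}^2\qquad\text{for every }Z.
\end{equation}
The choice $Z=\xi$ proves \eqref{eq:n1}.

For \eqref{eq:n2}, let $\Omega=\{\alpha_t\|g\|_{A^{-1}}^2>1\}$ and $\pi=\E_t1_\Omega$. Lemma~\ref{lem:logdet} gives $\pi\leq\E_t\ell_t/\log2$.

On $\Omega$, we write $\xi=g-\nabla_t$. We have $B\tilde m=\alpha_tv^{-1}gg^\top\tilde d$, and $\|\alpha_tg^\top v^{-1}g\|_{\rm op}\leq1$ because $\alpha_tgg^\top\preceq v$. Hence $|\ip{g}{B\tilde m}|\leq\|g\|\|\tilde d\|$. Together with $\|g\|_{v^{-1}}^2\leq N_t\ell_t$, this yields
\[
Y\leq a_tN_t\ell_t+\|g\|\|\tilde d\|+G\|d-\tilde d\| .
\]

On $\Omega^c$, which we ignore if $\pi=1$, let $\mu=\E_t[g\mid\Omega^c]$. Taking $Z=g-\mu$ in \eqref{eq:young} gives
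\[
Y\leq\frac{a_t}2\|g-\mu\|_{A^{-1}}^2+\|\mu-\nabla_t\|\|d-\tilde d\| .
\]
Since $x\leq2\log(1+x)$ on $[0,1]$,
\[
\E_t\big[\|g-\mu\|^2_{A^{-1}};\Omega^c\big]\leq\E_t\big[\|g\|^2_{A^{-1}};\Omega^c\big]\leq2N_t\E_t[\ell_t;\Omega^c].
\]
Moreover, $(1-\pi)(\mu-\nabla_t)=\E_t[\xi(\pi-1_\Omega)]$, so the Cauchy--Schwarz inequality gives $(1-\pi)\|\mu-\nabla_t\|^2\leq\pi\sigma^2$.

Thus both $\|g\|1_\Omega$ and $G1_\Omega+\|\mu-\nabla_t\|1_{\Omega^c}$ have conditional second moment at most $\Gamma^2$ and $\pi\Gamma^2$, respectively. Adding the two cases,
\begin{align*}
\E_tY&\leq a_tN_t\E_t\ell_t+\Gamma\sqrt\pi\Big(2\|\tilde d\|+\sqrt{\E_t\|d\|^2}\Big)\\
&\leq a_tN_t\E_t\ell_t+\frac{40\Gamma^2\pi}\delta+\frac\delta{32}\big(\|\tilde d\|^2+\E_t\|d\|^2\big).
\end{align*}
Since $40/\log2\leq60$, this proves \eqref{eq:n2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: parameters.}
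In both settings $K\geq\epsilon^2$ and $K\geq\delta+\sigma^2$. Hence $\rho\leq1$. Also $\beta_2\geq\beta_1$. Condition \eqref{eq:T} implies
\begin{equation}\label{eq:par}
L\eta\leq c^2\delta,\qquad \frac{L\eta}a\leq c\,\delta\sqrt\kappa,\qquad \nu a\leq\rho,\qquad \nu\chi\log(eT)\leq\rho T,\qquad \frac{L\Delta}{aT}\leq c^2\epsilon^2 .
\end{equation}
Indeed, the first and fourth inequalities come from the second term of \eqref{eq:T}, and the third is the choice of $a$. The second follows from the first if $a=1$. Otherwise $L\eta/(a\delta)=\kappa^2\nu\delta L\Delta/(c^2\epsilon^4T)\leq c\sqrt\kappa$. The last follows from the second, as $L\Delta/(aT)=\rho L\eta/a$. We also have
\begin{equation}\label{eq:nu}
\sigma^2\leq K\nu,
\end{equation}
because $r\Lambda\geq\log(1+\sigma^2/\delta)\geq\sigma^2/(\delta+\sigma^2)$.

\emph{Step 2: the energy inequality.}
Let $\tau\in\{1,\dots,T+1\}$ be any random time such that $I_t=1_{\{t<\tau\}}$ is determined by $g_1,\dots,g_{t-1}$ and $\|\nabla_t\|\leq G$ for $t<\tau$. Put
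\[
S=\delta\sum_{t<\tau}\|d_t\|^2,\qquad H^2=G^2+\delta .
\]
Since $\|d_t\|\leq\|m_t\|/\delta$ and $\E[I_t\|g_t\|^2]\leq\sigma^2+G^2$, all expectations below are finite.

The condition on $\lambda$ gives $\lambda\|\theta_1\|\leq\rho/(4H)$ and $\lambda\eta T\leq\sqrt{\rho\delta}/(4H)\leq1$. Thus $\|\theta_t\|\leq\|\theta_1\|+\eta\sum_{s<t}\|d_s\|$, and
\begin{equation}\label{eq:decay}
\sum_{t<\tau}\|\lambda\theta_t\|^2\leq2T\lambda^2\|\theta_1\|^2+2(\lambda\eta T)^2\frac S\delta\leq\frac{\rho}{8H^2}(\rho T+S).
\end{equation}
For $t<\tau$, smoothness and $L\eta\leq\delta/32$ give
\begin{align*}
\frac{f(\theta_{t+1})-f(\theta_t)}\eta&\leq-\ip{\nabla_t}{d_t}+G\|\lambda\theta_t\|+\frac\delta{32}\big(\|d_t\|^2+\|\lambda\theta_t\|^2\big)\\
&\leq-\ip{\nabla_t}{d_t}+\frac\delta{32}\|d_t\|^2+\rho+\frac{H^2}{4\rho}\|\lambda\theta_t\|^2 .
\end{align*}
We sum over $t<\tau$ and use Lemma~\ref{lem:kin}, \eqref{eq:decay} and $\Delta/\eta=\rho T$. This yields
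\[
\frac{f(\theta_\tau)-f^*}\eta+\frac14\sum_{t<\tau}(1-\beta_1^t)\cE_t+\frac{3S}{16}\leq3\rho T+\sum_{t<\tau}X_t .
\]
If $\nu=\sigma^2/\delta$, we bound the last sum by \eqref{eq:n1}. Otherwise we use \eqref{eq:n2} and $\|\tilde d_t\|\leq\|d_{t-1}\|$, and apply Lemma~\ref{lem:logdet} to the sequence $I_tg_t$. The increments $\ell_t$ of that sequence are nonnegative and agree with the original ones for $t<\tau$. In both cases, \eqref{eq:weights} and \eqref{eq:par} give
\[
\E\sum_{t<\tau}X_t-\frac{\E S}{16}\leq\nu\sum_{t=1}^T\big(a_t+(\chi-1)\alpha_t\big)\leq\nu\big(2aT+\chi\log(eT)\big)\leq3\rho T .
\]
Since $1-\beta_1^t\geq1/2$ for $t\geq1/a$, we conclude that
\begin{equation}\label{eq:energy}
\E[f(\theta_\tau)-f^*]\leq6\Delta,\qquad \sum_{1/a\leq t\leq T}\E[I_t\cE_t]\leq48\rho T,\qquad \E S\leq48\rho T .
\end{equation}

\emph{Step 3: tracking in the Euclidean norm.}
Write $m_t-\nabla_t=z_t-e_t$, where
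\[
z_t=\sum_{s\leq t}a_t\beta_1^{t-s}\xi_s,\qquad e_t=\nabla_t-\sum_{s\leq t}a_t\beta_1^{t-s}\nabla_s .
\]
The weights are at most $a_t$ and sum to one. The martingale differences $I_s\xi_s$ are orthogonal, so $\E[I_t\|z_t\|^2]\leq a_t\sigma^2$. By \eqref{eq:par} and \eqref{eq:nu},
\[
\E\sum_{t<\tau}\|z_t\|^2\leq K\nu\big(aT+\log(eT)\big)\leq2c\epsilon^2T .
\]
Next, $e_1=0$ and $e_t=(1-a_t)(e_{t-1}+\nabla_t-\nabla_{t-1})$, with $1-a_t\leq\beta_1$. Young's convolution inequality, \eqref{eq:par}, \eqref{eq:decay} and \eqref{eq:energy} give
\[
\E\sum_{t<\tau}\|e_t\|^2\leq\frac{L^2\eta^2}{a^2}\,\E\sum_{t<\tau}\|d_t+\lambda\theta_t\|^2\leq c^2\delta^2\kappa\cdot\frac{109\rho T}\delta=109c^3\epsilon^2T .
\]
Therefore
\begin{equation}\label{eq:track}
\E\sum_{t<\tau}\|m_t-\nabla_t\|^2\leq5c\epsilon^2T .
\end{equation}
In the remaining steps we use $\|m_t\|^2\leq\|v_t\|_{\rm op}\cE_t$ and $\|\nabla f\|^2\leq2L(f-f^*)$.

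\emph{Step 4: setting {\rm(ii)}.}
Here $\|v_t\|_{\rm op}\leq K=H^2$, and every deterministic $\tau$ is admissible. Taking $\tau=t$ in \eqref{eq:energy} gives $\E\|\nabla_t\|^2\leq12L\Delta$, which we use for $t<1/a$. For the other indices we take $\tau=T+1$. Then
\[
\sum_{t=1}^T\E\|\nabla_t\|^2\leq\frac{12L\Delta}a+96K\rho T+10c\epsilon^2T\leq118c\epsilon^2T .
\]
By \eqref{eq:decay} and \eqref{eq:energy}, $\sum_t\E\|\lambda v_t\theta_t\|^2\leq\frac{49}8K\rho^2T\leq7c\epsilon^2T$. The claim follows because $(3\cdot118+2\cdot7)c\leq1$.

\emph{Step 5: setting {\rm(i)}.}
Let $\tau$ be the first $t\leq T$ with $\|\nabla_t\|>G$, and $\tau=T+1$ if there is none. By \eqref{eq:energy} and Markov's inequality, $\Prob(\tau\leq T)\leq12L\Delta/G^2=0.06$. Put
\[
J=\frac1T\sum_{t=1}^T\E[I_t\|\nabla_t\|],\qquad x_s=\E[I_s\|\nabla_s\|^2].
\]
Then $x_s\leq G^2$ and $\sum_sx_s\leq GJT$. We have $\|v_t\|_{\rm op}\leq\delta+\tr h_t$, and \eqref{eq:weights} gives $\sum_{t=s}^T\alpha_t\beta_2^{t-s}\leq2+\log(T/s)$. Hence
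\begin{align*}
\sum_{t=1}^T\E[I_t\|v_t\|_{\rm op}]&\leq(\delta+\sigma^2)T+\sum_{s=1}^Tx_s\Big(2+\log\frac Ts\Big)\\
&\leq(\delta+\sigma^2)T+GJT\log\frac{e^2G}\epsilon+G^2\sum_{s\geq1}\log_+\frac{\epsilon T}{Gs}\leq KT\Big(1+\frac J\epsilon\Big),
\end{align*}
where we used $\sum_{s\geq1}\log_+(y/s)\leq y$. The indices $t<1/a$ contribute at most $G/(aT)\leq15c^2\epsilon$ to $J$. For the others, we apply the Cauchy--Schwarz inequality with \eqref{eq:energy} and \eqref{eq:track}. This gives
\[
J/\epsilon\leq15c^2+\sqrt{5c}+\sqrt{48c\,(1+J/\epsilon)} .
\]
With $c=10^{-4}$ we get $J\leq\epsilon/8$. Finally,
\[
\frac1T\sum_{t=1}^T\Prob(\|\nabla_t\|>\epsilon)\leq\Prob(\tau\leq T)+\frac J\epsilon\leq\frac14 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
We prescribe gradients along the trajectory and then interpolate them by a function that is bounded below, as \citet{drori} do for SGD. The following lemma is a variant of known extension results \citep{taylor,azagra,drori}. Its proof is the convex-envelope construction of \citet{azagra}.

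\begin{lemma}\label{lem:interp}
Let $(z_i,F_i,w_i)$ be finitely many triples such that, for all $i,j$,
\begin{equation}\label{eq:interp}
\|w_i-w_j\|\leq\frac L{10}\|z_i-z_j\|,\qquad |F_i-F_j-\ip{w_j}{z_i-z_j}|\leq\frac L{10}\|z_i-z_j\|^2,
\end{equation}
and $F_i-\|w_i\|^2/(2L)\geq-\Delta$. Then there is an $L$-smooth $F\geq-\Delta$ with $F(z_i)=F_i$ and $\nabla F(z_i)=w_i$.
\end{lemma}
\begin{proof}
Let $P_i^\pm(z)=F_i+\ip{w_i}{z-z_i}\pm\frac L2\|z-z_i\|^2$, so that $P_i^+\geq-\Delta$. With $D=\|z_i-z_j\|$, we have $\|z-z_i\|^2+\|z-z_j\|^2\geq D^2/2$, and so
\[
\frac{P_i^+(z)-P_j^-(z)}L\geq-\frac{D^2}{10}-\frac{D\|z-z_i\|}{10}+\frac{\|z-z_i\|^2}4+\frac{D^2}8\geq0 .
\]
Let $\Phi$ be the closed convex envelope of $\min_iP_i^++\frac L2\|\cdot\|^2$. Its conjugate is a maximum of $1/(2L)$-strongly convex quadratics. Hence $\Phi$ is convex and $2L$-smooth, and $F=\Phi-\frac L2\|\cdot\|^2$ is $L$-smooth by cocoercivity. The functions $P_j^-+\frac L2\|\cdot\|^2$ and $-\Delta+\frac L2\|\cdot\|^2$ are convex minorants, so they lie below $\Phi$. Thus $F\geq-\Delta$ and $P_i^-\leq F\leq P_i^+$, which fixes the value and the gradient at $z_i$.
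\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to obtain gradient norms that are at least $\epsilon$, since we may then replace $\epsilon$ by $2\epsilon$ and decrease $c_0$. Put $k=r-1$ and
\[
b^2=\min\Big\{\frac{\sigma^2}4,k\delta\Big\},\quad p=\frac\eta{\delta+b^2/k},\quad q=\frac{\delta+\sigma^2/4}{\delta+b^2/k},\quad u=\frac\epsilon{\sqrt q},\quad \bar a=\frac{32000u^2}{b^2}.
\]
Then $q\geq1$, $q\asymp\kappa_0$, $b\asymp\sigma_r$, and $u^2\lesssim c_0^2\min\{\sigma^2,\delta\}\lesssim c_0^2b^2$. For small $c_0$ we therefore have $\bar a\leq1$, $2u\leq b$, $\epsilon\leq\sigma/2$ and $5\epsilon^2\leq L\Delta$.

\emph{Step 1: freezing the Fisher matrix.}
We construct functions $F$ of $z=(x,y)\in\R^d\times\R^2$, identifying $\R^2$ with $\mathbb C$. Each comes with an unbiased oracle $(g^x,g^y)$ of variance at most $\sigma^2/2$. Let $n=kd+2+r$. Define a linear isometry $\mathcal J$ into $\R^{r\times n}$ by placing $x/\sqrt k$ in each of the first $k$ rows and $y$ in the last row, on pairwise disjoint sets of columns. This leaves one spare column for each row. Set $f=F\circ\mathcal J^*$ and $\theta_1=\mathcal Jz_1$. Then $f$ inherits the smoothness, the infimum and the gradient norms of $F$.

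The oracle for $f$ returns $\mathcal J(g^x,g^y)$ plus a padding. If $\|g^x\|\leq b$ and $|g^y|\leq\sigma/2$, the padding puts one entry with an independent random sign in the spare column of each row. Its magnitude makes the squared row norm equal to $b^2/k$ in the first $k$ rows and to $\sigma^2/4$ in the last. Otherwise the padding is zero. This oracle is unbiased and has variance at most $\sigma^2$.

As long as the two bounds hold, we have $\|g_t\|\leq\sigma$ and
$h_t=\operatorname{diag}(b^2/k,\dots,b^2/k,\sigma^2/4)$, whatever $\beta_2$ is. Then $z_t=\mathcal J^*\theta_t$ obeys
\begin{equation}\label{eq:red}
z_{t+1}=(1-\eta\lambda)z_t-p\,\big(m_t^x,\;m_t^y/q\big),
\end{equation}
where $(m_t^x,m_t^y)$ is the bias-corrected average of the outputs $(g^x_s,g^y_s)$.

In each instance below, the initial value is zero and the $y$-component of every prescribed gradient has norm $\epsilon$. The oracle for $F$ is exact except where stated. It remains to check Lemma~\ref{lem:interp} and $\|g^x\|\leq b$. In Steps 2 and 4 we have $d=1$ and $\|w_t\|^2\leq5\epsilon^2$, so the last hypothesis of the lemma follows from $F_t\geq-\Delta/2$.

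\emph{Step 2: four instances with a constant gradient.}
\begin{itemize}
\item[(a)] Suppose that $\lambda>0$. Take $w_t=(0,-\epsilon)$ and $F_t=0$. Then $x_t=(1-\eta\lambda)^{t-1}x_1$, while $y_t$ does not depend on $x_1$. For any $T$, \eqref{eq:interp} holds once $x_1$ is large enough. From now on, $\lambda=0$ and $z_1=0$.
\item[(b)] Suppose that $Lp\geq20$. Take $w_t=(-u,-\epsilon)$ and $F_t=0$. Then $z_t=(t-1)p(u,\epsilon/q)$, and
\[
|\ip{w_j}{z_i-z_j}|=2pu^2|i-j|\leq\frac L{10}p^2u^2|i-j|^2 .
\]
This works for any $T$. From now on, $Lp<20$.
\item[(c)] Take $w_t=(0,-\epsilon)$ and $F_t=\ip{w_t}{z_t}=-(t-1)pu^2$. This works for $T\leq\Delta/(2pu^2)$.
\item[(d)] Take $w_t=(u,-\epsilon)$, $z_t=(t-1)p(u,\epsilon/q)$ and $F_t=0$. Then \eqref{eq:interp} holds because $\ip{w_j}{z_i-z_j}=0$. Let $\pi=1/(8T)$. At the points $z_t$, let $g^x=-u$ with probability $1-\pi$, and $g^x=u+2u(1-\pi)/\pi$ otherwise. The mean is $u$ and the variance is at most $32u^2T$. With probability at least $7/8$, the iterates are $z_1,\dots,z_T$. This works for $T\leq\sigma^2/(64u^2)$.
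\end{itemize}

\emph{Step 3: an instance for any $T$ when $a\geq\bar a$ and $Lp\geq\bar a$.}
Here the noise pushes fresh coordinates of $x$ uphill as fast as $y$ descends. The use of even plateau functions and fresh coordinates is due to \citet{drori}. With momentum a climb takes many steps, which we have to control.

Let $\bar x=pb/20$ and $\phi=80u^2/b$, so that $\phi\leq ab/2$. Let $\psi$ be the even function with $\psi(0)=0$ whose derivative on $[0,\infty)$ is the symmetric tent of height $\phi$ supported on $[0,\bar x]$. Then $\psi\geq0$, and $\psi=2pu^2$ outside $(-\bar x,\bar x)$. Its smoothness constant is $2\phi/\bar x=\bar a/(10p)\leq L/10$. With $d=T$, consider
\[
\Psi(x,y)=\sum_{j=1}^T\psi(x^{(j)})-\epsilon\operatorname{Re}y .
\]
The oracle adds $\pm b/2$, with a random sign, to the first coordinate of $\nabla_x\Psi$ whose index $j$ satisfies $x^{(j)}=0$, if there is one.

Run \eqref{eq:red} on $\Psi$. The coordinates evolve separately, and each stays at zero until it is perturbed. Suppose that coordinate $j$ is perturbed at time $j$. By symmetry, let it move to the right. As long as it is nonzero, it satisfies
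\[
x^{(j)}_{t+1}=x^{(j)}_t+\frac{pM_t}{n_t},\qquad M_j=\frac b2,\qquad M_t=\beta_1M_{t-1}-\psi'(x_t^{(j)})\quad(t>j).
\]
Let $i_j=\lfloor n_j/4\rfloor\leq\min\{j/4,1/(4a)\}$. For $0\leq i\leq i_j$,
\[
M_{j+i}\geq\beta_1^i\,\frac b2-i\phi\geq(1-2ia)\frac b2\geq\frac b4,\qquad n_{j+i}\leq n_j+i\leq\frac54n_j .
\]
These $i_j+1\geq n_j/4$ steps cover a distance of at least $pb/20=\bar x$. Afterwards $\psi'=0$ and $M_t\geq0$, so the coordinate stays on the plateau from time $j+i_j+1\leq2j$ onwards. In particular it never returns to zero. By induction, coordinate $j$ is indeed the one perturbed at time $j$.

At time $t$, at most $1/(4a)$ coordinates have $\psi'\neq0$. Hence $\|\nabla_x\Psi\|^2\leq\phi^2/(4a)\leq b^2/4$, and $\|g^x\|\leq b$. At least $\lfloor t/2\rfloor$ coordinates are on the plateau. Every coordinate satisfies $\psi\geq\psi'^2/(2L)$, since $\psi$ is nonnegative and $L$-smooth. Consequently,
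\[
\Psi(z_t)-\frac{\|\nabla\Psi(z_t)\|^2}{2L}\geq2pu^2\lfloor t/2\rfloor-(t-1)pu^2-\frac{\epsilon^2}{2L}\geq-\Delta .
\]
Apply Lemma~\ref{lem:interp} to the values and gradients of $\Psi$ at the finitely many points reachable by time $T$. Condition \eqref{eq:interp} holds because $\Psi$ is $L/10$-smooth. With the same noise, the resulting $F$ produces the same trajectories.

\emph{Step 4: an instance when $a\leq\bar a$ and $200\bar a\sqrt q\leq Lp<20$.}
Here the fast variable $x$ rotates the $y$-gradient, so that the momentum averages it out. Define $\omega>0$ by
\[
\omega^2=\frac{Lp\bar a}{200\sqrt q},\qquad\text{so that}\qquad \bar a\leq\omega\leq\sqrt{\bar a}\leq1 .
\]
Prescribe
\[
w_t=-\big(u\zeta_t,\;\epsilon e^{\mathrm i\omega t}\big),\qquad \zeta_t=\frac{\bar a}\omega+(1-\omega)^{t-1}\leq2 .
\]
Let $z_t$ be given by \eqref{eq:red}, and set $F_1=0$ and $F_{t+1}=F_t+\ip{w_t}{z_{t+1}-z_t}$. Denote by $\bar\zeta_t$ and $\mu_t$ the bias-corrected averages of $\zeta_t$ and $e^{\mathrm i\omega t}$. Then
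\[
x_{t+1}-x_t=pu\bar\zeta_t,\qquad y_{t+1}-y_t=p\epsilon\mu_t/q .
\]

We first verify \eqref{eq:interp}. Since $|1-\beta_1e^{-\mathrm i\omega}|\geq\sin\omega\geq\omega/2$, summing a geometric series gives
\begin{equation}\label{eq:mu}
n_t|\mu_t|\leq\min\{t,4/\omega\}.
\end{equation}
On the other hand, $\bar a\geq a$ implies
\[
n_t\bar\zeta_t\geq\frac{1-\beta_1^t}\omega+\beta_1^t\sum_{j=0}^{t-1}(1-\omega)^j\geq\frac12\min\{t,1/\omega\}.
\]
Thus $|\mu_t|\leq8\bar\zeta_t$. As $\epsilon/q\leq u$, we obtain $\|z_{t+1}-z_t\|\leq9(x_{t+1}-x_t)$. Furthermore,
\[
x_{t+1}-x_t\geq\frac{pu\bar a}\omega=\frac{200\epsilon\omega}L,\qquad \|w_{t+1}-w_t\|\leq2\epsilon\omega .
\]
Since $x_t$ is increasing, it follows that $\|w_i-w_j\|\leq\frac L{100}|x_i-x_j|$ and
\[
|F_i-F_j-\ip{w_j}{z_i-z_j}|\leq\sum_{t=\min\{i,j\}}^{\max\{i,j\}-1}\|w_t-w_j\|\|z_{t+1}-z_t\|\leq\frac{9L}{100}|x_i-x_j|^2 .
\]
This proves \eqref{eq:interp}.

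We next bound the total descent. For $j\leq T$,
\[
-F_{j+1}=pu^2\sum_{t\leq j}\big(\zeta_t\bar\zeta_t+\ip{e^{\mathrm i\omega t}}{\mu_t}\big).
\]
The sequence $\zeta_t$ is nonincreasing, so $\zeta_t\leq\bar\zeta_t\leq\bar a/\omega+\min\{1,a_t/\omega\}$. By \eqref{eq:mu}, $|\mu_t|\leq\min\{1,4a_t/\omega\}$. Using $a_t\leq\bar a+1/t$ and $\sum_t\min\{1,1/(\omega t)\}^2\leq2/\omega$, we get
\[
\sum_{t\leq T}\big(\bar\zeta_t^2+|\mu_t|^2\big)\lesssim R:=\frac{\bar a^2T}{\omega^2}+\frac1\omega .
\]
For the inner products, put $M_t=n_t\mu_t=\beta_1M_{t-1}+e^{\mathrm i\omega t}$, with $M_0=0$. Then
\[
2\ip{e^{\mathrm i\omega t}}{M_t}=|M_t|^2-\beta_1^2|M_{t-1}|^2+1,\qquad \frac1{n_t}-\frac{\beta_1^2}{n_{t+1}}=\frac{1+\beta_1an_t}{n_tn_{t+1}}\leq\frac2{n_t^2}.
\]
Dividing the first identity by $2n_t$ and summing gives
\[
\sum_{t\leq j}\ip{e^{\mathrm i\omega t}}{\mu_t}\leq\sum_{t<j}|\mu_t|^2+\frac{|M_j||\mu_j|}2+\frac12\sum_{t\leq j}a_t\lesssim R .
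\]
Here we used $|M_j||\mu_j|\leq4/\omega$ and
\[
\sum_{t\leq T}a_t\leq\bar aT+\log(e\bar aT)+\log(1/\bar a)\leq2\bar aT+\bar a^{-1/2}\leq2R .
\]
Substituting the values of $\omega$ and $\bar a$, and using $Lp<20$, we find
\[
\max_{t\leq T}(-F_t)\lesssim pu^2R\lesssim\frac{\bar a\sqrt q\,u^2T}L+\frac{q^{1/4}ub}L .
\]
The last term is at most $\epsilon\sigma/L\leq c_0\Delta$. Hence $F_t\geq-\Delta/2$, provided that $c_0$ is small and $T$ is at most a small absolute multiple of $L\Delta/(\bar a\sqrt q\,u^2)$.

\emph{Step 5: combining the instances.}
Define
\[
T_1=\frac{L\Delta}{\bar a\sqrt q\,u^2}\asymp\frac{\kappa_0^{3/2}\sigma_r^2L\Delta}{\epsilon^4},\qquad T_2=\frac{L\Delta}{u^2}\asymp\frac{\kappa_0L\Delta}{\epsilon^2},\qquad T_3=\frac{\sigma^2}{u^2}\asymp\frac{\kappa_0\sigma^2}{\epsilon^2}.
\]
Condition \eqref{eq:Tlow} implies $T\lesssim c_0T_i$ for some $i$. By instances (a) and (b), we may assume $\lambda=0$ and $Lp<20$. If $i=2$, use (c). If $i=3$, use (d). If $i=1$ and $Lp<200\bar a\sqrt q$, use (c) again. If $i=1$ and $Lp\geq200\bar a\sqrt q$, use Step 3 when $a\geq\bar a$ and Step 4 otherwise.

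The additional condition on $1-\beta_1$ in the theorem implies $a\geq\bar a$ for small $c_0$. In that case, Step 3 applies for any $T$ if $Lp\geq\bar a$. If $Lp<\bar a$, instance (c) applies for
\[
T\leq\frac{L\Delta}{2\bar au^2}\asymp\frac{\kappa_0^2\sigma_r^2L\Delta}{\epsilon^4}.
\]
Finally, every instance except (d) succeeds with probability one and has $\|g_t\|\leq\sigma$ for $t\leq T$.
\end{proof}

\end{document}
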